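# Divergence Rates of Distributed Set-Membership Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the boundedness conditions of Distributed Set-Membership Filtering (DSMFing) fail, how fast do the set estimates grow? This paper studies that question for the classical intersection-based filter with exact set operations. The plant is linear and time-invariant with a nonsingular system matrix, and the noise ranges are constant, symmetric and convex. The answer depends on whether every source component of the graph has a *hub*, a sensor that hears the whole component. If so, the worst-case diameter at time $k$ is bounded or of order $k^m\rho^k$ with an integer $m$. On every other graph, suitable plants with noise-free sensors have a diameter that follows the expected extreme of $k$ samples of a random matrix product. On these graphs, every rate $k^\gamma(\log k)^j$ with real $\gamma\ge0$ and integer $j\ge0$ occurs, and the exponents attainable with rational data are exactly the nonnegative limit-computable numbers. Deciding asymptotic boundedness on such a graph is $\Sigma^0_2$-complete, even for plants whose centralized filter is bounded.

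**Index Terms.** Distributed set-membership filter, divergence rate, source component, undecidability.

## I. Introduction

In a Distributed Set-Membership Filter (DSMF), each sensor keeps a set that contains the state and intersects it with the sets of its neighbors. If the network cannot detect every mode, these sets may grow without bound. Their growth rate then determines how long the filter remains useful.

Two lines of work are closest to this issue:

- **Boundedness of set estimates.** For centralized filters, [2] introduced the observation-information tower, and [3] characterized the existence of bounded disturbance observers. For DSMFs, Li, Cong, Wang, Guay and Dong [1] introduced the Collective Observation-Information Tower (COIT). They obtained a sufficient condition for boundedness that is weaker than the collective detectability used for distributed observers [4] and Kalman filters [5]. Their condition involves the graph only through its source components.

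- **Growth in marginal cases.** Linearly growing covariance bounds are known in cooperative localization [6]. For *switched* systems, non-integer and irregular growth was found in [7]–[9], and prescribed exponents were realized in [10]. Boundedness of switched systems is undecidable [11].

A DSMF with a fixed plant and a fixed graph involves no switching, so one might expect only the rates produced by Jordan blocks. To our knowledge, its divergence rates have not been studied. We show that this expectation holds for precisely one class of graphs. Under the model of Section III, the contributions are as follows:

- If every source component has a hub, or if no sensor has a noise-free channel, only Jordan-type rates occur (Theorem 1).

- On every graph with a hubless source component, noise-free sensors can produce an extreme-value law for the diameter (Theorem 2). The directed 3-cycle and the undirected path on four sensors are such graphs.

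- For each graph, we determine all growth exponents attainable with rational data (Theorem 3). We also determine the graphs on which boundedness is decidable (Theorem 4). On the other graphs, no algorithmically checkable improvement of the condition in [1] is both necessary and sufficient.

Sections II and III give the notation and the problem. Section IV states the results, and Section V gives an example. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

The diameter of a set is $D(\cdot)$, sums of sets are Minkowski sums, and $x^\pm=\max\{\pm x,0\}$. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ independent of time, and $f\asymp g$ if also $g\lesssim f$.

The set of finite words over an alphabet $\Sigma$ is $\Sigma^*$. The length of a word $\pi$ is $|\pi|$, and $1^\nu$ is the word of $\nu$ ones. Given square matrices $M_1,M_2$, put $M_\pi=M_{\pi_1}\cdots M_{\pi_{|\pi|}}$ for $\pi\in\{1,2\}^*$.

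### B. Computability

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. This class includes all computable numbers and some noncomputable ones. A problem is in $\Sigma^0_2$ if it has the form $\exists a\,\forall b\,P(a,b)$ with $P$ decidable.

We use two classical facts. Counter machines, whose instructions are "increment" and "branch if zero, otherwise decrement", simulate Turing machines [12]. Deciding whether a program enumerates a finite set is $\Sigma^0_2$-complete [13].

## III. System Model and Problem Description

Consider
$$x_{k+1}=Ax_k+Bw_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i\in V=\{1,\dots,N\},$$
where $A\in\mathbb R^{n\times n}$ is nonsingular, $x_0\in\mathcal X_0$, $w_k\in\mathcal W$ and $v_k^i\in\mathcal V_i$.

All ranges are compact, convex and symmetric about the origin, and $\mathcal X_0$ and $\mathcal W$ have nonempty interior. Sensor $i$ is *degenerate* if $\mathcal V_i$ has empty interior, that is, if some combination of its channels is noise-free. The model of [1] allows such sensors. A system is *rational* if its matrices are rational and its ranges are rational polytopes.

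The sensors communicate over a directed graph $G$. Let $\mathcal M_i$ consist of $i$ and its in-neighbors; we say that $i$ *hears* the members of $\mathcal M_i$. A *source component* is a strongly connected component with no incoming edge.

The classical DSMF [1, Algorithm 1] starts from $\mathcal B_i^-(\mathbf x_0)=\mathcal X_0$ and computes the beliefs
$$\begin{aligned}\mathcal B_i(\mathbf x_k)&=\bigcap_{j\in\mathcal M_i}\{x\in\mathcal B_j^-(\mathbf x_k):y_k^j-C_jx\in\mathcal V_j\},\\ \mathcal B_i^-(\mathbf x_{k+1})&=A\mathcal B_i(\mathbf x_k)+B\mathcal W.\end{aligned}\tag{1}$$
On a complete graph, this is the centralized filter.

**Definition 1 (Hub).** A hub of a source component is a member that hears all members.

**Definition 2 (Divergence Rate).** The divergence rate is the order of growth of
$$D_k=1+\max_{i\in V}\ \sup D(\mathcal B_i(\mathbf x_k)),$$
where the supremum is over all possible measurement sequences. The DSMF is *asymptotically bounded* if $\sup_kD_k<\infty$. It has *exponent* $\gamma$ if $D_k=k^{\gamma+o(1)}$.

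The problem is to determine, for a given $G$, which exponents are possible.

## IV. Divergence Rates of Distributed Set-Membership Filtering

Section IV-A treats the regular cases. Section IV-B introduces tree systems, which a hubless network can simulate. Section IV-C derives the resulting rates.

### A. Rates Determined by the Source Components

Let $\mathcal Z_i(k)$ be the belief of sensor $i$ when all measurements are zero.

**Lemma 1.**

(a) $D_k=1+2\max_i\max_{x\in\mathcal Z_i(k)}\|x\|$.

(b) Suppose that $i_{r+1}$ hears $i_r$ for $k'\le r<k$. Then every point of $\mathcal Z_{i_k}(k)$ is the endpoint of a plant trajectory with $x(r)\in\mathcal Z_{i_r}(r)$ for $k'\le r\le k$.

(c) If a plant trajectory from $\mathcal X_0$ satisfies $C_jx(r)\in\mathcal V_j$ for all $r$ and all $j$ in a source component, then $x(k)\in\mathcal Z_i(k)$ throughout that component.

*Proof:* By induction on (1), convexity and symmetry give $(x-x')/2\in\mathcal Z_i(k)$ for all $x,x'\in\mathcal B_i(\mathbf x_k)$. Zero measurements are possible and $\mathcal Z_i(k)$ is symmetric, which proves (a). Parts (b) and (c) follow directly by iterating (1). ∎

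By (b), a nondecreasing upper bound at one sensor also holds, up to a constant factor, at every sensor reachable from it.

**Remark 1.** If $x_0$ and the noises stay in $1-\epsilon$ times their ranges, the same induction gives $x_k+\epsilon\mathcal Z_i(k)\subseteq\mathcal B_i(\mathbf x_k)$. Every such run therefore attains the worst-case rate.

For each source component, restrict $A$ to the unobservable subspace of that component's joint measurement matrix. Let $\rho$ be the largest spectral radius of these restrictions, with $\rho=0$ if all the subspaces are trivial. Let $d$ be the largest size of a Jordan block of these restrictions whose eigenvalue has modulus $\rho$.

**Theorem 1 (Jordan-Type Rates).**

(i) On every graph, $D_k\asymp1$ if $\rho<1$, and $D_k\asymp k^{d-1}\rho^k$ if $\rho>1$. If $\rho=1$, then $k^{d-1}\lesssim D_k\lesssim k^d$.

(ii) Let $\rho=1$, and suppose that each source component has a member that hears all its degenerate sensors. Then $D_k\asymp k^{d-1}$ or $D_k\asymp k^d$. For rational systems, one can compute which case holds.

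*Proof:* See Appendix A. ∎

The hypothesis of (ii) holds if every source component has a hub, and also if no sensor is degenerate. It remains to see what can happen between $k^{d-1}$ and $k^d$.

### B. Tree Systems

The prediction step does not record which past state explains a point. Two sensors can thus accept the same point on the basis of different pasts. A point of a belief is explained by a tree of pasts, as in the computation trees of message passing [14]. The following object isolates this structure.

**Definition 3 (Tree System).** Let $s(\xi)$ be the first coordinate of $\xi\in\mathbb R^q$. A tree system is a finite family of subspaces $\mathcal R_c\subseteq\mathbb R^q\times\mathbb R^q$, $c\in\Sigma$, such that $s(\xi)=s(\xi')$ whenever $(\xi,\xi')\in\mathcal R_c$. Put $\Xi_0=[-1,1]^q$ and
$$\Xi_{t+1}=\{\xi\in\Xi_0:\ \forall c\ \exists\xi'\in\Xi_t,\ (\xi,\xi')\in\mathcal R_c\},\qquad \sigma_t=\max_{\xi\in\Xi_t}s(\xi).$$

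The sets $\Xi_t$ are compact and decreasing. Equivalently, label the words $u\in\Sigma^*$ of length at most $t$ by points $\xi_u\in\Xi_0$, subject to $(\xi_u,\xi_{uc})\in\mathcal R_c$. Then $\sigma_t$ is the largest common first coordinate of such a labeling.

**Proposition 1 (Simulation).** Let $G$ have a hubless source component. For every tree system with $|\Sigma|=3$ and every $m\in\mathbb N_0$, there is a system on $G$, with noise-free sensors and boxes $\mathcal X_0,\mathcal W$, such that
$$k^m(1+k\sigma_k)\lesssim D_k\lesssim k^m(1+k\sigma_{\lfloor\delta k\rfloor})$$
for some $\delta\in(0,1)$. If edges are added inside the component to create a hub, then $D_k\asymp k^m$. For a rational tree system, the resulting system is rational and can be computed.

*Proof:* See Appendix B. ∎

We next design tree systems whose $\sigma_t$ can be evaluated. Let $\omega$ be a random word in $\{1,2\}^*$ with
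$$\mathbb P(\omega=\pi)=3^{-|\pi|-1},$$
and let $\omega_1,\omega_2,\dots$ be independent copies. This randomness belongs to the analysis only; the filter has none.

**Definition 4 (Matrix-Product Variable).** A matrix-product variable is a function $Q(\pi)=\alpha M_\pi\beta$, where $\alpha$ is a row vector, $\beta$ is a column vector and $\mathbb E\|M_\omega\|<\infty$. Its *extreme-value function* is
$$\Phi_Q(k)=1+\min\Big\{\mathbb E\max_{j\le k}Q^+(\omega_j),\ \mathbb E\max_{j\le k}Q^-(\omega_j)\Big\}.$$

**Proposition 2.** For every matrix-product variable $Q$, there is a tree system with $|\Sigma|=3$ and $1+t\sigma_t\asymp\Phi_Q(t)$. If $\alpha,\beta,M_1,M_2$ are rational, the tree system is rational and can be computed from them.

*Proof:* See Appendix C. ∎

### C. Rates on Graphs Without a Hub

**Theorem 2 (Extreme-Value Law).** Let $G$ have a hubless source component. For every matrix-product variable $Q$ and every $m\in\mathbb N_0$, there is a system on $G$ with noise-free sensors such that
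$$D_k\asymp k^m\,\Phi_Q(k).$$
The same system has $D_k\asymp k^m$ once edges added inside the component create a hub. The construction is effective and preserves rationality.

*Proof:* Combine Propositions 1 and 2, using that $\Phi_Q$ is nondecreasing. ∎

To evaluate $\Phi_Q$, let $\ell=\lfloor\log_3k\rfloor\ge1$. Every function $f\ge0$ on words satisfies
$$\tfrac12\max_{|\pi|<\ell}f(\pi)\le\mathbb E\max_{j\le k}f(\omega_j)\le\max_{|\pi|<\ell}f(\pi)+\sum_{|\pi|\ge\ell}3^{\ell-|\pi|}f(\pi).\tag{2}$$
Indeed, a word shorter than $\ell$ is sampled with probability at least $1-(1-1/k)^k>1/2$. Any word $\pi$ is sampled with probability at most $k3^{-|\pi|-1}\le3^{\ell-|\pi|}$.

**Corollary 1.** On a graph with a hubless source component, $D_k\asymp k^\gamma(\log k)^j$ is attainable for every real $\gamma\ge0$ and every $j\in\mathbb N_0$.

*Proof:* Put $m=\lfloor\gamma\rfloor$ and $\lambda=3^{\gamma-m}<3$. Take $M_2=0$ and $M_1=-\lambda J$, where $J$ is the Jordan block of size $j+1$ with eigenvalue $1$. The top right entry of $M_\pi$ gives $Q(1^\nu)=(-\lambda)^\nu\binom\nu j$, and $Q=0$ on other words. By (2), $\Phi_Q(k)\asymp\lambda^\ell\ell^j$. Apply Theorem 2. ∎

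For rational systems, the exponents can be classified completely.

**Theorem 3 (Attainable Exponents).** The set of exponents of rational systems on $G$ is

(i) $\mathbb N_0$, if every source component of $G$ has a hub;

(ii) the set of all nonnegative limit-computable numbers, otherwise.

**Theorem 4 (Boundedness).** If every source component of $G$ has a hub, asymptotic boundedness of rational systems on $G$ is decidable. For every other fixed $G$:

(i) For each computable, nondecreasing and unbounded $\phi:\mathbb N_0\to\{1,2,\dots\}$, some rational system has $D_k\to\infty$ and $D_k\lesssim\phi(k)$.

(ii) Asymptotic boundedness of rational systems is $\Sigma^0_2$-complete.

The systems constructed in (i) and (ii) have noise-free sensors, and the centralized filter of each source component is bounded.

*Proof of Theorems 3 and 4:* See Appendix D. ∎

**Remark 2.** By Theorem 4(ii), neither the bounded nor the unbounded systems can be enumerated by an algorithm. Every sound method based on finite, mechanically checkable certificates therefore misses some bounded DSMF. The same holds for certificates of divergence.

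**Remark 3.** By Theorem 1, non-integer *worst-case* exponents require degenerate sensors. Along particular runs, they also occur with nondegenerate sensors. In Theorem 2, replace $C_i$ by $\operatorname{col}(C_i,C_i)$ and let $\mathcal V_i$ be the unit cube. The run with $x_k=0$ and $v_k^i=\operatorname{col}(\mathbf 1,-\mathbf 1)$ imposes $C_ix=0$, and so reproduces the sets $\mathcal Z_i(k)$ of the original system.

## V. Illustrative Example

Take the undirected path $1-2-3-4$ and $\lambda\in(1,3)$. Let $Q(1^\nu)=(-\lambda)^\nu$, with $Q=0$ on other words. Appendix C gives labels of dimension $6$, which become labels of dimension $19$ in Appendix B. There we choose $a=1$, $S=\{1\}$, $b=4$, $L=3$ and $m=0$.

The result is a plant with $4\cdot19+1=77$ states. It has one integrator, and its other modes are Schur stable. Only sensors 1 and 4 take measurements, and only $C_1$ and $C_4$ depend on $\lambda$.

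| Network | Sensors | Order of $D_k$ |
|---|---|---|
| Path, with sensor 2 also hearing sensor 4 | noise-free | $1$ |
| Path | noise-free | $k^{\log_3\lambda}$ |
| Either network | nondegenerate | $k$ |

The first two rows follow from Theorem 2 and (2). In the last row, a small constant input to the integrator is hidden by the measurement noise, so Lemma 1(c) and Theorem 1(i) give the rate $k$.

Thus one pair $(A,B)$ on one graph exhibits every exponent in $(0,1)$ as its sensors vary. For $\lambda=2$, the data are rational and the exponent is $\log_32$. One extra link makes the filter bounded, although the source component keeps the same sensors.

## VI. Conclusion

For the classical DSMF under the model of Section III, the source components determine the divergence rate up to a factor of $k$. With hubs or nondegenerate sensors, only integer exponents occur. Without a hub, noise-free sensors allow rational systems to attain every nonnegative limit-computable exponent, and boundedness becomes undecidable. These results concern exact set operations. The lower bounds also apply to every implementation that outer-approximates the steps in (1).

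## Appendix A: Proof of Theorem 1

Every sensor is reachable from a source component. By Lemma 1, it suffices to treat one sensor $i$ in each source component and then take the largest rate. Fix a component with unobservable subspace $\mathcal U$, and let $\rho,d$ refer to $A|_{\mathcal U}$.

*Step 1: General bounds.* We first use the argument behind the COIT [1]. Let $x\in\mathcal Z_i(k)$ with $k\ge N+n$. For each $l$ in the component and $N\le r<N+n$, Lemma 1(b) gives $x=A^rx'+O(1)$ with $x'\in\mathcal Z_l(k-r)$. Hence $C_lA^{-r}x=O(1)$. These matrices have common kernel $\mathcal U$, so all the sets $\mathcal Z_i(k)$ lie within a fixed distance of $\mathcal U$.

Apply Lemma 1(b) with $i_r\equiv i$, and write $x(r)=o_r+z_r$ with $z_r\in\mathcal U$ and $o_r\perp\mathcal U$. Then $o_r=O(1)$ and
$$z_k=A^kz_0+\sum_{j<k}A^jg_{k-1-j},\qquad g_r=Ao_r+Bw_r-o_{r+1}\in\mathcal U.\tag{3}$$
Thus $\|x(k)\|\lesssim1+\sum_{j\le k}\|A^j|_{\mathcal U}\|$. Noise-free trajectories in $\mathcal U$ give a lower bound of order $\|A^k|_{\mathcal U}\|$, by Lemma 1(c). This proves (i).

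*Step 2: The two alternatives.* Let $\rho=1$, and let $i$ hear all degenerate sensors of the component. Put
$$\mathcal K=\{x:C_lx\in\operatorname{span}\mathcal V_l\text{ for all }l\text{ in the component}\}.$$
Both $\mathcal Z_i(r)$ and $\mathcal U$ lie in $\mathcal K$, so $o_r\in\mathcal K$.

Complexify all spaces. The Jordan form gives, on $\mathcal U$,
$$A^j=j^{d-1}\sum_{\lambda}\lambda^jP_\lambda+E_j,\qquad\sum_{j<k}\|E_j\|\lesssim k^{d-1},$$
where $\lambda$ ranges over the eigenvalues of modulus one and the $P_\lambda$ are fixed operators. By (3),
$$z_k=\sum_\lambda P_\lambda\Gamma_\lambda+O(k^{d-1}),\qquad\Gamma_\lambda=\sum_{j<k}j^{d-1}\lambda^jg_{k-1-j}\in\mathcal U.$$
Shifting the summation index shows that
$$\sum_{j<k}j^{d-1}\lambda^jo_{k-j}=\lambda\sum_{j<k}j^{d-1}\lambda^jo_{k-1-j}+O(k^{d-1}).$$
So $\Gamma_\lambda$ is within $O(k^{d-1})$ of $\mathcal L_\lambda=(A-\lambda I)\mathcal K+\operatorname{im}B$.

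On $\mathcal U$, the distances to $\mathcal L_\lambda$ and to $\mathcal U\cap\mathcal L_\lambda$ are seminorms with the same kernel, and hence are comparable. Therefore $z_k=O(k^{d-1})$ if
$$P_\lambda(\mathcal U\cap\mathcal L_\lambda)=\{0\}\quad\text{for every }\lambda.\tag{4}$$

If (4) fails, choose $g=(A-\lambda I)p+Bw\in\mathcal U$ with $p\in\mathcal K$ and $P_\lambda g\ne0$. The input $\lambda^rw$ produces the trajectory
$$x(r)=\lambda^rp+\sum_{j<r}\lambda^{r-1-j}A^jg.$$
Its outputs $\lambda^rC_lp$ are bounded and lie in $\operatorname{span}\mathcal V_l$. The other eigenvalues contribute oscillating sums of order at most $k^{d-1}$, so $\|x(k)\|=k^d\|P_\lambda g\|/d+O(k^{d-1})$. Small fixed multiples of the real and imaginary parts satisfy Lemma 1(c). The rate is therefore $k^d$.

For rational systems, finding $\rho$ and $d$ and testing (4) require only linear algebra over algebraic numbers. ∎

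## Appendix B: Proof of Proposition 1

*Step 1: Reduction to two relations.* List the three relations, repeating one, as $\mathcal R_{ce}$ with $c,e\in\{1,2\}$. Use labels $(\xi,\eta_1,\eta_2,\kappa)\in\mathbb R^{3q+1}$. Define $\mathcal R'_c$ by the following equations, where primed variables belong to the child:
$$s(\xi')=s(\xi),\quad\xi'=\eta_c,\quad(\xi,\eta'_e)\in\mathcal R_{ce}\ (e=1,2),\quad\kappa'=(c-1)s(\xi).$$
Induction on $t\ge1$ shows that the new set $\Xi'_t$ is described by
$$\xi\in\Xi_{\lceil t/2\rceil},\quad\eta_1,\eta_2\in\Xi_{\lfloor t/2\rfloor},\quad s(\eta_1)=s(\eta_2)=s(\xi),\quad|\kappa|\le1.$$
Hence $\sigma'_t=\sigma_{\lceil t/2\rceil}$. The equation for $\kappa'$ forces $s=0$ on $\mathcal R'_1\cap\mathcal R'_2$.

From now on, $\xi$, $\mathcal R_c$, $\Xi_t$ and $\sigma_t$ refer to this binary system. Let $L$ be the diameter of the hubless component. It suffices to prove, for $k\ge L$,
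$$k^m(1+k\sigma_{k+1})\lesssim D_k\lesssim k^m(1+k\sigma_{\lfloor k/L\rfloor-1}).\tag{5}$$

*Step 2: The plant and the sensors.* Sensors outside the component measure the full state exactly. Their beliefs are points, and they do not affect the component.

Inside the component, choose sensors $a,b$ and a set $S$ with $a\in S\subseteq\mathcal M_a$, such that no member hears all of $S\cup\{b\}$. For example, take $S=\mathcal M_a$ of maximum cardinality and any $b\notin S$. Such a $b$ exists because there is no hub.

Write $\mathcal R_c=\ker H_c$, and scale $H_1$ so that it maps the unit cube into the unit cube. The state consists of labels $\xi_0,\dots,\xi_L$, masks $\zeta_j$ for $j\in S\setminus\{a\}$, and $z\in\mathbb R^{m+1}$. One step of the plant is
$$\begin{aligned}\xi_0&\leftarrow\tfrac12\xi_L+w^0,&\xi_l&\leftarrow\xi_{l-1}\quad(1\le l\le L),\\ \zeta_j&\leftarrow\tfrac12\zeta_j+w^j,&z&\leftarrow Jz+s(\xi_0)\,\mathbf e.\end{aligned}$$
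Here $J$ is the upper Jordan block with eigenvalue $1$, and $\mathbf e$ is the last basis vector. The system matrix is nonsingular.

Let $\mathcal X_0$ be the unit cube, and let each noise coordinate range over $[-2,2]$. All label and mask coordinates then stay in $[-4,4]$. The noise-free measurements are
$$y^a=H_1(\xi_0,\xi_L)+\sum_j\zeta_j,\qquad y^j=\zeta_j\ \ (j\in S\setminus\{a\}),\qquad y^b=H_2(\xi_0,\xi_L).$$
The other members have $C_i=0$. The masks are additive secret sharing (cf. [15]): the first relation can be tested only by hearing all of $S$.

*Step 3: Upper bound.* We claim that, throughout the component,
$$x\in\mathcal Z_i(r),\ r\ge tL\quad\Longrightarrow\quad\xi_L\in4\Xi_t.\tag{6}$$
This holds for $t=0$. Assume it for $t$, and take $x\in\mathcal Z_i(r+L)$ with $r\ge tL$. By Lemma 1(b), $x$ is reached from some $x'\in\mathcal Z_a(r)$, and $\xi'_0=\xi_L$. Since $a$ hears $S$, we have $(\xi'_0,\xi'_L)\in\mathcal R_1$, where $\xi'_L\in4\Xi_t$. A second trajectory, starting in $\mathcal Z_b(r)$, gives the same conclusion for $\mathcal R_2$. Hence $\xi_L\in4\Xi_{t+1}$, proving (6).

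Now take a trajectory with $x(r)\in\mathcal Z_b(r)$ for $0\le r\le k$. Along it, $s(\xi_0(r))=s(\xi_L(r))$, so $s(\xi_0(r))$ has period $L$. Applying (6) at the last $L$ times gives
$$|s(\xi_0(r))|\le4\sigma_{\lfloor k/L\rfloor-1}\quad\text{for all }r\le k.$$
Since $\|J^r\|\lesssim k^m$ for $r\le k$, the upper bound in (5) holds at $b$. It therefore holds throughout the component.

*Step 4: Lower bound.* We first show a completion property. Given a member $j$ and $\xi_0\in\Xi_{r+1}$, there are $\xi_L\in\Xi_r$ with $s(\xi_L)=s(\xi_0)$ and masks in the unit cube for which every measurement heard by $j$ is zero.

- If $j$ does not hear $b$, choose $\xi_L$ through $\mathcal R_1$ and set all masks to zero.
- If $j$ hears $b$, it misses some $j_0\in S$. Choose $\xi_L$ through $\mathcal R_2$. If $j_0=a$, set all masks to zero. Otherwise, set $\zeta_{j_0}=-H_1(\xi_0,\xi_L)$ and the other masks to zero.

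Fix $k$, and put $s^*=\sigma_{k+1}$ and $z^*(r)=s^*\sum_{j<r}J^j\mathbf e$. Call a state *$(i,r)$-good* if:

- all its labels lie in $\Xi_r$ and have first coordinate $s^*$;
- its masks lie in the unit cube, and $z=z^*(r)$;
- all measurements heard by $i$ vanish on it.

We claim that $(i,r)$-good states belong to $\mathcal Z_i(r)$. This is immediate for $r=0$. Let $x$ be $(i,r+1)$-good, and let $j\in\mathcal M_i$. Define $x'$ by $\xi'_l=\xi_{l+1}$ for $l<L$ and $z'=z^*(r)$, and choose $\xi'_L$ and its masks by the completion property for $j$.

Then $x'$ is $(j,r)$-good, so $x'\in\mathcal Z_j(r)$ by induction. Moreover, $x=Ax'+Bw$ with $\|w\|_\infty\le3/2$. As this holds for every $j\in\mathcal M_i$, (1) gives $x\in\mathcal Z_i(r+1)$.

An $(i,k)$-good state exists: let $\xi_0=\dots=\xi_{L-1}$ maximize $s$ on $\Xi_{k+1}$, and complete. The first entry of $z^*(k)$ is $\binom{k}{m+1}\sigma_{k+1}$. Trajectories with zero labels and masks also give $D_k\gtrsim\|J^k\|\asymp k^m$. This proves (5).

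*Step 5: Adding a hub.* Every point of the zero-measurement belief of a hub satisfies both relations, so $s(\xi_0)=0$. Lemma 1(b), applied at the hub at all times, gives $z(k)=J^kz(0)$. Together with the trajectories just used, this yields $D_k\asymp k^m$.

All steps are effective and preserve rationality. ∎

## Appendix C: Proof of Proposition 2

Under expectations, $Q$ stands for $Q(\omega)$. Subtracting
$$\mathbb EQ=\alpha(3I-M_1-M_2)^{-1}\beta$$
changes $\Phi_Q$ by at most a constant factor. After appending a diagonal entry $1$ to $M_1,M_2$ and an entry $1$ to $\beta$, we may thus assume that there are row vectors $\alpha_0,\alpha_1$ with
$$\alpha_0M_\pi\beta=1,\qquad\alpha_1M_\pi\beta=Q(\pi),\qquad\mathbb EQ=0.$$
The sequence $\varepsilon_\tau=3^{-\tau}\sum_{|\pi|=\tau}\|M_\pi\|$ is summable and submultiplicative, so it decays geometrically. In particular, $\mathbb E[(1+|\omega|)(1+|Q|)]<\infty$.

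Use labels $\xi=(s,h,Y_1,Y_2)$, with scalars $s,h$ and vectors $Y_1,Y_2$. Put
$$Y(\xi)=\tfrac13(\beta h+M_1Y_1+M_2Y_2).$$
Besides $s'=s$, the relations are
$$\mathcal R_c:\ Y(\xi')=Y_c\quad(c=1,2),\qquad\mathcal R_0:\ \alpha_0Y(\xi')=h,\ \ \alpha_1Y(\xi')=s.$$
They will force $h$ to behave as a martingale whose increments have covariance $s$ with $Q$.

*Step 1: Lower bound.* Fix $t\ge1$, and let $\mu_\pm=\mathbb E\max_{j\le t}(\pm Q(\omega_j))\ge0$. Since
$$\mu_\pm\ge\mathbb E\max_{j\le t}Q^\pm(\omega_j)-\mathbb E|Q|,$$
it suffices to prove $\sigma_t\gtrsim s$ for $s=\min\{\mu_+,\mu_-\}/t$. We may assume $s>0$. Note that $s\le\mathbb E|Q|$.

Let $\psi_\pm$ be the density, relative to the law of $\omega$, of the first sample that maximizes $\pm Q$ among $\omega_1,\dots,\omega_t$. Then $0\le\psi_\pm\le t$, $\mathbb E\psi_\pm=1$ and $\mathbb E[Q\psi_\pm]=\pm\mu_\pm$. The functions
$$\Delta_+=\frac{s(\psi_+-1)}{\mu_+}\in[-1/t,\,1],\qquad\Delta_-=\frac{s(1-\psi_-)}{\mu_-}\in[-1,\,1/t]$$
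satisfy $\mathbb E\Delta_\pm=0$ and $\mathbb E[Q\Delta_\pm]=s$.

Define $h$ on $\{0,1,2\}^*$ as follows. It vanishes on words without a $0$. Every other word is uniquely of the form $u0\pi$ with $\pi\in\{1,2\}^*$, and we put
$$h(u0\pi)=h(u)+\begin{cases}\Delta_+(\pi),&h(u)\le0,\\ \Delta_-(\pi),&h(u)>0.\end{cases}$$
Then $|h(u0\pi)|\le\max\{1,|h(u)|+1/t\}$. Hence $|h|\le2$ on words with at most $t$ zeros.

Put $Y(u)=\mathbb E[M_\omega\beta\,h(u\omega)]$. Conditioning on the first letter of $\omega$ gives
$$Y(u)=\tfrac13\big(\beta h(u)+M_1Y(u1)+M_2Y(u2)\big).\tag{7}$$
Also, $\alpha_0Y(u0)=h(u)$ and $\alpha_1Y(u0)=s$. The labels $(s,h(u),Y(u1),Y(u2))$ therefore satisfy all three relations. For $|u|\le t$, they are bounded independently of $t$. Rescaling gives $\sigma_t\gtrsim s$.

*Step 2: Upper bound.* Take a labeling of depth $t$ in the unit cube with $s=\sigma_t$, and write $Y(u)=Y(\xi_u)$. Let $h(u)$ be the second coordinate of $\xi_u$ for $|u|<t$, and put $h(u)=0$ for $|u|\ge t$. Equation (7) holds for $|u|<t$.

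For such $u$, let $\tau=t-|u|-1$. Expanding $Y(u0)$ by (7) through $\tau$ levels gives $Y(u0)=\mathbb E[M_\omega\beta\,h(u0\omega)]+O(\varepsilon_\tau)$. By $\mathcal R_0$,
$$\mathbb E\,h(u0\omega)=h(u)+O(\varepsilon_\tau),\qquad\mathbb E[Q\,h(u0\omega)]=s+O(\varepsilon_\tau).\tag{8}$$

Put
$$\mu=\mathbb E\max_{j\le t}Q^-(\omega_j),\qquad\theta=1+2\mu,\qquad\eta=\mathbb E(Q^--\theta)^+.$$
We use the standard comparison of maxima and tails (cf. [16]). By Markov's inequality, $\mathbb P(Q^-\le\theta)^t\ge1/2$. Restricting to the event that exactly one sample exceeds $\theta$ gives
$$\mu\ge t\,\mathbb E[Q^-1_{\{Q^->\theta\}}]\,\mathbb P(Q^-\le\theta)^{t-1}\ge t\eta/2.\tag{9}$$

Since $(\theta+Q)^+=\theta+Q+(Q^--\theta)^+$, the function $f=(\theta+Q)^+/(\theta+\eta)$ is a probability density relative to the law of $\omega$. It satisfies $f\le1+|Q|$. By (8) and $|h|\le1$,
$$\mathbb E[f\,h(u0\omega)]-h(u)\ge\frac{s-2\eta}{\theta+\eta}-c\,\varepsilon_\tau,\tag{10}$$
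with $c$ independent of $t$ and $u$.

Start a random walk at the empty word, and set $u_{j+1}=u_j0\omega'_j$, where the $\omega'_j$ are independent with density $f$. Let $T\le t$ be the first index with $|u_T|\ge t$. Wald's identity gives
$$t\le\mathbb ET\cdot\mathbb E[f(1+|\omega|)]\lesssim\mathbb ET.$$
The values of $\tau$ along the walk are distinct. Summing (10) up to $T$ therefore yields
$$\frac{s-2\eta}{\theta+\eta}\,\mathbb ET\le1+c\sum_\tau\varepsilon_\tau.$$
Hence $ts\lesssim\theta+t\eta$, which also holds trivially when $s\le2\eta$. By (9), $t\sigma_t\lesssim1+\mu$.

Equations (8) are unchanged when $(Q,h)$ is replaced by $(-Q,-h)$. The same bound thus holds with $Q^+$ in place of $Q^-$, and $t\sigma_t\lesssim\Phi_Q(t)$. ∎

## Appendix D: Proofs of Theorems 3 and 4

Call $f(\pi)=\alpha M_\pi\beta$ *tame* if its data are rational and $\|M_\pi\|$ is bounded by a polynomial in $|\pi|$. Tame functions are matrix-product variables. They are closed under sums and products, by the usual direct-sum and Kronecker constructions for rational series [17].

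We encode computations as the zeros of a tame function and isolate these zeros by Putnam's sign device [18]. Describing growth invariants by computability classes has a precedent in symbolic dynamics [19].

**Lemma 2.** Let a deterministic counter machine run forever from zero counters. Let $X_T,X'_T$ be the values after $T$ steps of two output counters that are only incremented. One can compute tame functions $F,X:\{1,2\}^*\to\mathbb N_0$ such that the zeros of $F$ are exactly the words
$$\pi_T=1^{T^2X_T}\,2\,1^{T^2X'_T}\,2\,u_T,\qquad T\in\mathbb N_0,$$
for certain words $u_T$ of strictly increasing length $O(T^2)$. Moreover, $X(\pi)\le|\pi|$ and $X(\pi_T)=X_T$.

*Proof:* We build a deterministic finite automaton with integer registers, initially zero. A transition adds constants to the registers and may *assert* that one register is zero. An assertion does not affect the control state. It adds the square of that register to a penalty.

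Two initial states read a prefix $1^\nu2\,1^{\nu'}2$ and store $\nu,\nu'$. The automaton then enters the state of the first instruction. It has registers for the machine's counters, a step count $T$, and an auxiliary register $g$.

At an increment instruction, letter 1 executes the instruction and letter 2 leads to a dead state. At a test of counter $x$, letter 1 asserts $x=0$ and takes the zero branch. Letter 2 decrements $x$ and enters two successive auxiliary states:

1. In the first, letter 1 decrements $x$ and increments $g$. Letter 2 asserts $x=0$ and moves to the second.
2. In the second, letter 1 increments $x$ and decrements $g$. Letter 2 asserts $g=0$ and takes the nonzero branch.

Completing an instruction increments $T$.

Starting with $g=0$, both auxiliary assertions can hold exactly when the tested counter was positive. They then determine the letters read, and leave $x$ decreased by one and $g=0$. Thus exactly one word $u_T$ completes $T$ instructions with zero penalty and ends in an instruction state. Each of these instructions uses between $1$ and $O(T)$ letters.

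Let $X(\pi)$ be the final value of the first output register, and put
$$F=\text{penalty}+1_{\{\text{final state is not an instruction}\}}+(\nu-T^2X)^2+(\nu'-T^2X')^2.$$
Its zeros are as stated.

To see tameness, form a row vector with one block for each control state and one entry for the penalty. The block of the current state lists all monomials of degree at most six in the registers, and the other blocks are zero. Each letter acts linearly on this vector, and $F$ and $X$ are linear functions of it. On each block, a word $\pi$ acts by a translation of size $O(|\pi|)$ and adds at most $|\pi|$ translated squares to the penalty. The entries of $M_\pi$ are therefore polynomially bounded. ∎

*Proof of Theorem 3.* In case (i), Theorem 1 allows only integer exponents. Each is attained by a Jordan block with eigenvalue $1$, with $B=0$ and all $C_i=0$.

For any rational system, $\mathcal Z_i(k)$ is a rational polytope computable from (1). Hence $\log D_k/\log k$ can be approximated by a rational to within $1/k$. Every exponent is therefore nonnegative and limit-computable.

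Conversely, let $G$ have a hubless source component. The factor $k^m$ in Theorem 2 supplies the integer part, so it suffices to realize a limit-computable $\gamma\in[0,1)$. Choose a rational $\lambda\in(3^\gamma,3)$ and a computable sequence of rationals $a_r\in[0,1]$ tending to $\gamma/\log_3\lambda$.

At stage $r$, a counter machine computes $a_r$. It increments $X$ if $\lfloor a_1+\dots+a_r\rfloor$ has increased, and increments $X'$ otherwise. Then $X_T+X'_T$ tends to infinity in steps of at most one, and
$$\frac{X_T}{X_T+X'_T}\to\frac{\gamma}{\log_3\lambda}.$$
By Lemma 2, $|\pi_T|\sim T^2(X_T+X'_T)$. These lengths are strictly increasing, and $|\pi_{T+1}|/|\pi_T|\to1$.

Let $\nu(\pi)$ be the length of the initial run of ones in $\pi$, and put
$$Q(\pi)=\lambda^{\nu(\pi)}\,(1-2F(\pi)).$$
The first factor is represented by
$$\alpha=(1,0),\qquad M_1=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\qquad M_2=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad\beta=(1,1)^\top.$$
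So $Q$ has a rational representation whose products are bounded by $\lambda^{\nu(\pi)}$ times a polynomial in $|\pi|$. We have $\mathbb P(\nu(\omega)\ge j)=3^{-j}$ and $\lambda<3$, and $|\omega|$ has all moments. Hölder's inequality shows that $Q$ is a matrix-product variable.

The function $Q^+$ is supported on the words $\pi_T$, where it equals
$$\lambda^{T^2X_T}=3^{(\gamma+o(1))|\pi_T|}.$$
There is at most one such word of each length, consecutive lengths have ratio tending to one, and $\gamma<1$. Thus (2) gives $\mathbb E\max_{j\le k}Q^+(\omega_j)=k^{\gamma+o(1)}$.

Since $Q^-(1^\nu)\ge\lambda^\nu$, the other expected maximum is $\gtrsim k^{\log_3\lambda}$, which is eventually larger. Hence $\Phi_Q(k)=k^{\gamma+o(1)}$, and Theorem 2 applies. ∎

*Proof of Theorem 4.* Decidability with hubs follows from Theorem 1. For the other graphs, take a machine as in Lemma 2 and the tame function
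$$Q(\pi)=X(\pi)-2|\pi|F(\pi).$$
We have $Q(\pi_T)=X_T$, and $Q(\pi)\le-|\pi|$ on all other words, including every $1^\nu$. Apply Theorem 2 with $m=0$, so that the centralized filters are bounded. By (2), $D_k$ is bounded if $X_T$ is bounded, and $D_k\to\infty$ otherwise.

(i) At stage $r$, let the machine compute $\phi(r)$ and increment $X$ if $X<\phi(r)$, using a working copy of $X$ for the comparison. Then $X_T\to\infty$ and $X_T\le\phi(T)$. Since $T\le|\pi_T|$ and $X_T$ increases by at most one per step,
$$X_T\le X_\ell+(|\pi_T|-\ell)^+.$$
The upper bound in (2) gives $D_k\lesssim1+X_\ell\lesssim\phi(k)$.

(ii) Given an enumerating program, let the machine simulate it, increment $X$ whenever a new element appears, and idle if the program halts. The resulting DSMF is bounded exactly when the enumerated set is finite. The construction is effective, which proves $\Sigma^0_2$-hardness.

Finally, by Lemma 1(a), boundedness means
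$$\exists M\in\mathbb N_0\ \ \forall k\ \ \forall i:\quad\mathcal Z_i(k)\subseteq[-M,M]^n.$$
Each inclusion is decidable for a rational system, so the problem belongs to $\Sigma^0_2$. ∎
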